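# The Price of Choosing What to Ask: Key Term Selection Can Cost a Factor √d in Conversational Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Conversational contextual bandits supplement recommendations with questions about key terms. Liu, Li, Dai and Lui (KDD 2025) proposed two algorithms for selecting key terms, CLiSK and CLiME, with regret bounds of order $\sqrt{dT\log T}$. We determine how far these bounds can be improved.

Retuning the confidence radius can save at most the logarithmic factor. For every pool with a fixed number $N\ge3$ of key terms, CLiSK has worst-case regret $\Omega(\sqrt{dT})$. CLiME has the same lower bound on a suitable pool, under each of its three uncertainty checking functions. The instances offer at most two arms per round, fixed in advance, and each instance defeats all radii, including data-dependent ones.

Removing the selection saves a factor $\sqrt d$. If key terms are drawn without looking at the data, the same estimator with radius zero has regret $O(\sqrt{T\log K})$ at long horizons with $K$ arms per round. For $\log K\le d$, this is optimal for the question budget.

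## 1 Introduction

A conversational recommender learns a user's preferences from responses to recommended items and from answers about key terms [2]. A central design problem is which key term to ask about next [3].

Liu et al. [1] give two answers. CLiSK perturbs all key terms and asks about the one with the highest estimated value. CLiME asks about the key terms closest to the poorly explored eigenvectors of the covariance matrix. Both pool all feedback in one ridge estimate and recommend by LinUCB [4]. Their analyses combine linear growth of the smallest eigenvalue with a confidence radius of order $\sqrt{d\log T}$. This leaves two questions.

- **Can a better radius remove the factor $\sqrt d$?** If all eigenvalues are of order $t$, every arm's estimated reward has nominal standard error $O(t^{-1/2})$. With two arms per round, a radius that covers the whole parameter vector appears wasteful.
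- **Is that factor necessary for the problem?** The lower bound in [1] is stated for one key term per round, in a model with unit-norm key terms. CLiSK's questions have norm of order $\sqrt d$, and CLiME asks on the order of $d$ questions per round.

The answer to both questions is no. The selection rules correlate the covariance matrix with past noise, which shifts the estimate by order $\sqrt d$ standard errors in a direction known in advance. Our contributions are as follows.

- We prove an $\Omega(\sqrt{dT})$ lower bound for CLiSK on **every** pool of fixed size at least three. It holds for all radii and extends to Thompson sampling (Theorem 1).
- We prove an $\Omega(\sqrt{dT/\alpha})$ lower bound for CLiME with eigenvalue threshold $\alpha t$. It holds for all radii and all three checking functions (Theorem 2).
- We show that every nonadaptive question rule with linear eigenvalue growth has a dimension-free leading regret term (Theorem 3). A standard testing argument shows that this rate is optimal (Theorem 4).

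## 2 Problem Formulation

An *instance* consists of a preference vector $\theta^*\in\mathbb R^d$ with $\|\theta^*\|\le1$ and finite sets $\mathcal A_1,\dots,\mathcal A_T$ of unit vectors, all fixed in advance. The agent also has a finite pool $\{\tilde x_k\}$ of unit key term vectors. In round $t$ it may ask questions, and then it pulls an arm $x_t\in\mathcal A_t$. Its regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\max_{x\in\mathcal A_t}\langle x-x_t,\theta^*\rangle .$$

A pull or question with vector $x$ returns $\langle x,\theta^*\rangle+\eta$. The noises are independent standard Gaussians, a special case of the model in [1]. As in the analysis of [1], the vector of a smoothed question is its perturbed context.

Fix $\lambda>0$. Let $M_t=\lambda I+\sum xx^\top$, where the sum covers all observations before the pull in round $t$. The ridge estimate $\theta_t$ satisfies
$$M_t(\theta_t-\theta^*)=S_t,\qquad S_t:=-\lambda\theta^*+\sum\eta x. \tag{1}$$
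The agent pulls an arm maximizing
$$\langle x,\theta_t\rangle+\beta_t\|x\|_{M_t^{-1}}. \tag{2}$$
We call $\|x\|_{M_t^{-1}}$ the *width* of $x$. The *radii* $\beta_t\ge0$, written $\alpha_t$ in [1], may depend on everything observed so far. Matrix norms are operator norms unless stated otherwise.

CLiME requires the following condition, which is Assumption 3 of [1]. There $c_0$ is a constant close to one, and we take $c_0\in[0.9,1)$.

**Assumption 1.** Every unit vector $v$ has a key term with $|\langle\tilde x_k,v\rangle|\ge c_0$.

## 3 Algorithm Design

We recall the two rules of [1], explain how each creates bias, and define their nonadaptive counterparts.

### 3.1 CLiSK Algorithm

**Key term selection.** Fix $b\in(0,1]$ and $\rho,R>0$. Whenever $\lfloor bt\rfloor$ increases, CLiSK forms $z_k=\tilde x_k+\varepsilon_k$ for every key term. The coordinates of the $\varepsilon_k$ are fresh independent $\mathcal N(0,\rho^2)$ variables conditioned on $[-R,R]$. We denote their variance by $\sigma^2$. CLiSK asks about the $z_k$ with the largest inner product with its latest estimate $\theta_{t-1}$, where $\theta_0=0$.

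**Intuition overview.** With three or more competing candidates, the winning perturbation has an enlarged second moment along the current estimate. That estimate contains past noise, so the covariance matrix tilts toward the noise. Each noise coordinate shifts one fixed linear functional of $\theta_t$ in the same direction. The shifts add up to order $d/(T\|\theta^*\|)$, which is of order $\sqrt{d/T}$ when $\|\theta^*\|$ is a large multiple of $\sqrt{d/T}$.

### 3.2 CLiME Algorithm

**Conversation initiation and key term selection.** Fix $\alpha\in(0,c_0^2)$. Checks occur every round, every $P$ rounds, or at powers of two. At a check in round $t$, CLiME diagonalizes the covariance matrix. For each eigenpair $(\ell,v)$ with $\ell<\alpha t$, it selects the key term maximizing $|\langle\tilde x_k,v\rangle|$ and asks about it $\lceil(\alpha t-\ell)/c_0^2\rceil$ times. We call $v$ a *request*.

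We fix three details left open by the pseudocode. Questions are asked at the check, as in the analysis of [1]. Ties between key terms follow a fixed order. A matrix that splits into blocks of coordinates is diagonalized block by block, so a diagonal matrix yields the coordinate axes.

**Intuition overview.** CLiME's selection rule sees noise only through the pulled arms. However, it keeps many eigenvalues nearly equal, so one pull can rotate eigenvectors and change order $\alpha T$ later questions. We arrange for a coordinate to receive extra questions when its early noise is positive. Positive errors are then diluted more than negative ones, in order $d$ independent blocks.

### 3.3 Nonadaptive Counterparts

A question sequence is *nonadaptive* if its times and vectors are independent of the noise. Let $G_t=\lambda I+\sum zz^\top$, where the sum covers only the questions through round $t$. The sequence has *rate* $\mu\in(0,1]$ if, for some $B$,
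$$\Pr[\lambda_{\min}(G_t)<\mu t/2]\le B/t\qquad\text{for all }t. \tag{3}$$

The counterpart of CLiSK always smooths the same key term. It has rate $\min\{1,b\sigma^2\}$.

For CLiME, Assumption 1 gives $\max_k\tilde x_k^\top W\tilde x_k\ge c_0^2/d$ for every $W\succeq0$ of trace one, by considering a top eigenvector of $W$. The minimax theorem then gives a distribution on the pool with $\mathbb E\tilde x\tilde x^\top\succeq(c_0^2/d)I$. The counterpart draws $\lceil\alpha dt/c_0^2\rceil$ independent questions from this distribution by round $t$. Up to rounding, this is the question count stated for CLiME in [1]. It has rate $\alpha$.

In both cases, (3) follows from Chebyshev's inequality in the Frobenius norm.

## 4 Theoretical Analysis

All proofs are in the Appendix. Both algorithm-specific lower bounds first create a bias and then exploit it during a window of rounds. The first lemma shows that the bias survives such a window.

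**Lemma 1.** Fix rounds $t_1<t_2$ and numbers $\tau,\epsilon>0$. Outside an event of probability $0.01$, the following holds. If $M_{t_1}\succeq\tau I$ and $M_{t_2}-M_{t_1}\preceq\epsilon\tau I$, then
$$\|\theta_t-\theta_{t_1}\|\le\epsilon\|\theta_{t_1}-\theta^*\|+10\sqrt{\epsilon d/\tau}\qquad(t_1\le t\le t_2).$$

### 4.1 Regret Analysis of CLiSK Algorithm

Fix any pool of $N\ge3$ key terms. In this subsection and its proofs, $c,C>0$ and all implied constants depend only on $N,b,\rho,R$.

The squared coordinates of all key terms sum to $N$. After permuting coordinates, we may therefore assume
$$|\tilde x_{k,1}|,\ |\tilde x_{k,2}|\le\sqrt{2N/d}\qquad\text{for all }k.$$
Let $\Sigma(\theta)=\mathbb E zz^\top$, where $z$ is the question selected using the estimate $\theta$. This matrix is invariant under positive scaling of $\theta$. Put $\Sigma_0=\Sigma(e_1)$.

**Lemma 2.** For $d\ge C$, all $\theta$, and all $y,y'\perp e_1$:

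- (a) $cI\preceq\Sigma(\theta)\preceq CI$.
- (b) $\|\Sigma(e_1+y)-\Sigma(e_1+y')\|\le C\|y-y'\|$.
- (c) $\|\Sigma(e_1+y)e_2-\sigma^2e_2\|\le C(|y_2|+d^{-1/2})$.
- (d) $e_1^\top(\Sigma(e_1+y)-\Sigma_0)y\ge c\|y\|^2-C\|y\|^3$.

Part (d) is the source of the bias: every small error $y$ produces a tilt of the same sign. To exploit it, define
$$a=\frac{e_1+e_2}{\sqrt2},\qquad D=b\Sigma_0+aa^\top,\qquad v=e_1-\frac{D_{11}}{D_{12}}e_2,\qquad u=\frac{Dv}{\|Dv\|}.$$
Lemma 2 gives $D_{12}\ge1/4$ for large $d$. Hence $\|v\|\le C$ and $c\le\|Dv\|\le C$. By construction, $u\perp e_1$.

**Lemma 3.** For every sufficiently small $\kappa>0$ there is $C_\kappa$, depending only on $\kappa,N,b,\rho,R$, with the following property. Let $d\ge C_\kappa$, $T\ge C_\kappa(d^2+\lambda)$, and
$$\theta^*=\sqrt{d/T}\,(\kappa^{-1}e_1+\kappa^2u).$$
Offer only the arm $a$ before round $t_1=\lceil T/2\rceil$. With probability at least $0.95$,
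$$M_{t_1}\succeq cTI,\qquad\|\theta_{t_1}-\theta^*\|\le C\sqrt{d/T},\qquad\langle u,\theta_{t_1}\rangle\le-c\kappa\sqrt{d/T}.$$

Thus $u$ has positive value and a negative estimate.

**Theorem 1 (Regret of CLiSK).** Fix $N\ge3$, $b$, $\rho$ and $R$. Let $d\ge C$ and $T\ge C(d^2+\lambda)$. For every pool of $N$ key terms, there is an instance with three arms, at most two per round, such that for every choice of radii
$$\Pr\big[\mathrm{Reg}(T)\ge c\sqrt{dT}\big]\ge0.9.$$
The bound also holds in expectation if (2) is replaced by any rule that, given two opposite arms, pulls the one with the larger ridge estimate with probability at least $1/2$.

The last statement covers $\epsilon$-greedy and Gaussian Thompson sampling with any variance inflation.

### 4.2 Regret Analysis of CLiME Algorithm

In this subsection and its proofs, $c,C>0$ depend only on $c_0$. The notation $O(1)$ denotes a quantity that stays bounded as $T\to\infty$ with the other parameters fixed. Put $\tau=\alpha T$.

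The next lemma shows that one decision per block can change a constant fraction of the information collected about a coordinate.

**Lemma 4.** Let $d\ge C$ and $1/d\le\alpha<c_0^2$, and fix a checking function. There exist:

- a pool satisfying Assumption 1;
- a partition of the coordinates into $J\ge cd$ *blocks*, at least $d/3$ *decoys*, and one *idle* coordinate;
- a coordinate axis $p_i$, called the *hub*, in each block $i$.

For all large $T$, there are a round $t_1\le2T/3$ and arm sets for the earlier rounds such that the following hold for every $\theta^*$ and all radii.

- (a) All these arm sets are singletons, except for one pair $\{x_i^+,x_i^-\}$ supported in each block. The two arms have equal widths when offered, and $\langle x_i^+-x_i^-,p_i\rangle\ge3/2$. At that moment, the block's covariance matrix is deterministic and equals $\ell I+O(1)$, with $c\tau\le\ell\le C\tau$. Let $s_i\in\{+,-\}$ record the arm pulled.
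- (b) Every observed vector is supported in one block or on one other coordinate. The vectors observed in block $i$ are determined by $s_i$. The others are deterministic.
- (c) $M_{t_1}=\Lambda+O(1)$, where $\Lambda\succeq c\tau I$ is diagonal and its entries in the blocks are at most $C\tau$. Its entry is $m_0$ at every decoy and $m_{s_i}$ at $p_i$, for deterministic numbers $m_0\le m_-\le m_+-c\tau$.
- (d) If the decoy axes are offered alone in cyclic order from round $t_1$, then $\|M_t-M_{t_1}\|\le C\alpha(t-t_1)+O(1)$ for $t_1\le t\le t_1+T/5$.

**Theorem 2 (Regret of CLiME).** Let $d\ge C$, $1/d\le\alpha<c_0^2$ and $\lambda>0$. Fix continuous, fixed interval, or exponential phase checking. There is a pool satisfying Assumption 1 with the following property. For every sufficiently large $T$, some instance with at most two arms per round satisfies, for every choice of radii,
$$\Pr\big[\mathrm{Reg}(T)\ge c\sqrt{dT/\alpha}\big]\ge0.9.$$

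### 4.3 Regret Analysis of Nonadaptive Questions

From here on, $c$ and $C$ are universal. Suppose that there are at most $K\ge2$ arms per round, and put $L_K=\min\{d,\log K\}$.

**Theorem 3 (Regret without selection).** Take any nonadaptive question sequence satisfying (3). Let $T\ge2$ and $C'=C(B+\lambda\mu^{-3/2})$.

- (a) Rule (2) with $\beta_t=0$ has $\mathbb E\,\mathrm{Reg}(T)\le C\sqrt{TL_K}/\mu+C'\log T$.
- (b) Greedy recommendation using the ridge estimate from the questions alone has $\mathbb E\,\mathrm{Reg}(T)\le C\sqrt{TL_K/\mu}+C'\log T$.

Part (a) keeps the pooled estimator, including the adaptively chosen arms. At constant $\mu$, it therefore isolates key term selection as the cause of the factor $\sqrt d$.

### 4.4 Lower Bound for Conversational Bandits

We include the following standard hypercube bound to certify the optimality of Theorem 3.

**Theorem 4.** Let $T\ge d^2$. Suppose that a policy's questions satisfy $\mathbb E\sum\|z\|^2\le qT$ on every instance. Then some instance with at most $K$ arms per round has
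$$\mathbb E\,\mathrm{Reg}(T)\ge c\sqrt{\frac{dTL_K}{1+q}}.$$

Smoothed questions have $q\le b(1+R\sqrt d)^2$. The CLiME budget has $q=O(\alpha d)$. At long horizons, Theorem 3(b) is thus optimal for constant smoothing parameters and for the CLiME budget with every $\alpha\ge1/d$. Part (a) is optimal when $\mu$ is constant.

### 4.5 Discussion on Optimality

Table 1 collects the results.

**Table 1.** Worst-case regret with two arms per round, constant $N,b,\rho,R,\alpha,c_0$, and large $T$.

| Question rule | Recommendation rule | Regret |
|---|---|---|
| No questions | SupLinUCB [5] | $\widetilde O(\sqrt{dT})$ |
| CLiSK, CLiME | (2), radii of [1] | $O(\sqrt{dT\log T})$, stated in [1] |
| CLiSK, every pool with $N\ge3$ | (2), any radii | $\Omega(\sqrt{dT})$, Theorem 1 |
| CLiME, every checking function | (2), any radii | $\Omega(\sqrt{dT})$, Theorem 2 |
| Nonadaptive counterparts | (2), radius zero | $O(\sqrt T)$, Theorem 3 |
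| Any rule with the same budget | Any | $\Omega(\sqrt T)$, Theorem 4 |

Up to logarithmic factors, both selection rules have worst-case regret no smaller than that of an algorithm that asks no questions. Theorem 2 also matches the factor $\alpha^{-1/2}$ in the bound of [1]. At $\alpha=1/d$, which corresponds to a constant budget per round, it gives $\Omega(d\sqrt T)$.

Theorems 1 and 2 concern the two selection rules combined with the pooled ridge estimate. They do not apply to every adaptive rule or every estimator. Their instances depend on $T$, the constants are small, and the pool in Theorem 2 is specially constructed, so they do not contradict the experiments in [1]. Theorem 3 uses the fact that arm sets are fixed in advance.

## 5 Related Work

Zhang et al. [2] introduced conversational contextual bandits. Wang et al. [3] pooled both kinds of feedback and proposed, among other rules, nonadaptive questions from a barycentric spanner. The smoothing in [1] builds on smoothed analyses of greedy algorithms [7, 8]. Zou et al. [16] study key term selection with generalized linear feedback. We know of no earlier lower bound for CLiSK or CLiME that holds for every radius.

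Our constructions draw on work about adaptively collected data. Nie et al. [9] explain why favoring promising arms gives sample means a negative bias. Hamidi and Bayati [10] add such biases across independent blocks and then hide the best arm in the biased direction, defeating insufficiently inflated Thompson sampling. Theorem 2 borrows that final step. Lattimore [11] and Lin et al. [12] design adaptive covariates that inflate the error in a single direction by a factor $\sqrt d$ or more. Here a prescribed exploration rule generates the covariates, the design is well conditioned, and a larger radius cannot repair the damage. The new ingredients are Lemmas 2(d) and 4.

Ben Yahmed et al. [13] show that small LinUCB radii give sublinear regret on curved action sets but can fail on a polygon. Chandak et al. [14] observe that valid radii keep a factor $\sqrt d$ in the usual analysis with offline data. Without conversations, near-optimal rates are known for arm sets fixed in advance [5, 6] and for adaptive arm sets [15]. Theorems 3(b) and 4 use textbook arguments [17].

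## 6 Conclusion

No choice of radii removes the factor $\sqrt d$ from the worst-case regret of CLiSK or CLiME. Nonadaptive questions remove it with the same budget and the same estimator. Eigenvalue growth alone is therefore an incomplete criterion for key term selection. We leave open the combined algorithm CLiSK-ME and the remaining $\sqrt{\log T}$ gap for optimally tuned radii.

## A Appendix

### A.1 Proof of Lemma 1

By (1),
$$M_t(\theta_t-\theta_{t_1})=S_t-S_{t_1}-(M_t-M_{t_1})(\theta_{t_1}-\theta^*).$$
Stop the martingale $S_t-S_{t_1}$ just before the total squared norm of its observation vectors would exceed $\epsilon d\tau$. This is allowed because each vector is known before its noise. The stopped martingale has second moment at most $\epsilon d\tau$. By Fact 1 in Section A.9, its norm stays below $10\sqrt{\epsilon d\tau}$ with probability at least $0.99$.

If $M_{t_2}-M_{t_1}\preceq\epsilon\tau I$, it is not stopped by round $t_2$. Multiplying the identity by $M_t^{-1}$, whose norm is at most $1/\tau$, proves the lemma. ∎

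### A.2 Proof of Lemma 2

**(a)** We have $\Sigma(\theta)\preceq\sum_k\mathbb Ez_kz_k^\top\preceq N(1+\sigma^2)I$.

For a unit vector $x$, the variable $\langle z_k,x\rangle$ is log-concave with variance $\sigma^2$. By Fact 2 and a union bound, $\min_k|\langle z_k,x\rangle|\ge\sigma/(4N)$ with probability at least $1/2$. Hence $x^\top\Sigma(\theta)x\ge\sigma^2/(32N^2)$.

**(b)** Let $f$ and $F$ be the density and distribution function of one perturbation coordinate. Write $z_k=X_ke_1+w_k$ with $X_k=\varepsilon_{k,1}$. The $X_k$ are independent of the $w_k$. Bounded independent coordinates give
$$\mathbb E|\langle w_k,x\rangle|^3\le C\|x\|^3. \tag{4}$$

Under the estimate $e_1+y$, the score of candidate $k$ is $X_k+Y_k$, where
$$Y_k=\tilde x_{k,1}+V_k,\qquad V_k=\langle w_k,y\rangle.$$
For $i=0,1,2$, define
$$\psi_k^{(i)}(Y)=\mathbb E\big[X_k^i\mathbf 1\{k\text{ wins}\}\mid Y\big]=\int x^if(x)\prod_{l\ne k}F(x+Y_k-Y_l)\,dx.$$
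Then
$$\Sigma(e_1+y)=\sum_k\mathbb E\Big[\psi_k^{(2)}e_1e_1^\top+\psi_k^{(1)}(e_1w_k^\top+w_ke_1^\top)+\psi_k^{(0)}w_kw_k^\top\Big]. \tag{5}$$
Each $\psi_k^{(i)}$ is $C$-Lipschitz because $f$ is bounded and compactly supported. Test (5) against a unit vector and apply Hölder's inequality with (4). This gives (b).

**(c)** By (b), it suffices to treat $y_2=0$. In that case the winner $k^*$ does not depend on the second coordinates of the perturbations. Therefore
$$\Sigma(e_1+y)e_2=\sigma^2e_2+\mathbb E[\tilde x_{k^*,2}z_{k^*}].$$
By (a) and Cauchy–Schwarz, the last term has norm at most $Cd^{-1/2}$.

**(d)** For $l\ne k$,
$$\partial_l\psi_k^{(1)}(Y)=-\int xf(x)f(x+Y_k-Y_l)\prod_{j\ne k,l}F(x+Y_k-Y_j)\,dx,$$
and $\partial_k\psi_k^{(1)}=-\sum_{l\ne k}\partial_l\psi_k^{(1)}$. Since $f$ has bounded variation, translating it is Lipschitz in $L^1$. These derivatives are therefore $C$-Lipschitz.

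At $Y=0$, each derivative with $l\ne k$ equals $-\gamma$, where
$$\gamma=\int_0^Rxf(x)^2\big(F(x)^{N-2}-F(-x)^{N-2}\big)\,dx>0.$$
This is where $N\ge3$ is used. With $Y^0=(\tilde x_{k,1})_k$, we obtain
$$\psi_k^{(1)}(Y)-\psi_k^{(1)}(Y^0)=\gamma\sum_l(V_k-V_l)+O\big(\|V\|^2+d^{-1/2}\|V\|\big).$$

By (5), $e_1^\top(\Sigma(e_1+y)-\Sigma_0)y$ equals
$$\sum_k\mathbb E\Big[\Big(\psi_k^{(1)}(Y)-\psi_k^{(1)}(Y^0)+\tilde x_{k,1}\big(\psi_k^{(0)}(Y)-\psi_k^{(0)}(Y^0)\big)\Big)V_k\Big].$$
Using (4), this is
$$\gamma\sum_{k<l}\mathbb E(V_k-V_l)^2+O\big(\|y\|^3+d^{-1/2}\|y\|^2\big).$$
Finally, $\mathbb E(V_k-V_l)^2\ge2\sigma^2\|y\|^2$. Part (d) follows for large $d$. ∎

### A.3 Proof of Lemma 3

No constant $c$ or $C$ below depends on $\kappa$. Put $\vartheta=\kappa^{-1}\sqrt{d/T}$ and $\delta_t=\theta_t-\theta^*$. Then $\theta^*=\vartheta(e_1+\kappa^3u)$, which has norm at most one when $C_\kappa$ is large.

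Let $\mathcal C_t$ be the set of question rounds up to $t$. Define
$$H_t=\sum_{s\in\mathcal C_t}\big(\Sigma(\theta_{s-1})-\Sigma_0\big),\qquad E_t=M_t-tD-H_t.$$

**Step 1: a good event.** With probability at least $0.95$, the following bounds hold for all $t\le t_1$:
$$\|E_t\|\le\kappa^4T,\qquad\big|\|S_t\|^2-\operatorname{tr}M_t\big|\le\kappa^4dT, \tag{6}$$
$$|\langle x,S_t\rangle|\le\kappa^4\sqrt{dT}\quad\text{for }x\in\{v,D^{-1}e_1,D^{-1}e_2\}, \tag{7}$$
$$\Big|\sum_{s\le t}v^\top H_sD^{-1}(S_s-S_{s-1})\Big|\le\kappa^4T\sqrt{dT}. \tag{8}$$
Each follows from Fact 1 and the following variance bounds.

- Up to a term of norm at most $\lambda+C$, the matrix $E_t$ is the martingale $\sum_{s\in\mathcal C_t}(z_sz_s^\top-\Sigma(\theta_{s-1}))$, where $z_s$ is the question in round $s$. Its Frobenius second moment is at most $Cd^2T$.
- An observation $x$ changes $\|S\|^2-\operatorname{tr}M$ by $2\eta\langle x,S\rangle+(\eta^2-1)\|x\|^2$. By Lemma 2(a) and $\mathbb E\|S\|^2\le CdT$, the total variance is at most $CdT^2$.
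- Each martingale in (7) has variance at most $CT$.
- The matrix $H_s$ is determined by $\theta_0,\dots,\theta_{s-1}$ and has norm at most $CT$. Thus (8) involves a martingale of variance at most $CT^3$.

The initial values are negligible when $T\ge C_\kappa\lambda$. The total failure probability is at most $C\kappa^{-8}(1/d+d^2/T)$, which is below $0.05$ for large $C_\kappa$. We work on this event and assume $d\ge\kappa^{-4}$.

**Step 2: linearization.** Set $r_t=\min\{1,\kappa\sqrt{T/t}\}$ and $r_0=1$. Note that $r_t\ge\kappa$. For $t\ge\kappa^2T$, Lemma 2(a) and (6) give
$$ctI\preceq M_t\preceq CtI,\qquad\|S_t\|\asymp\sqrt{dt},\qquad\|\delta_t\|\le C\sqrt{d/t}=Cr_t\vartheta. \tag{9}$$
This proves the first two claims of the lemma.

For every $t\le t_1$, we have $\|\Sigma(\theta_t)-\Sigma_0\|\le Cr_t$. When $r_t$ is below a small constant, this follows from (9) and Lemma 2(b). Otherwise it follows from Lemma 2(a). Summing gives $\|H_t\|\le Ctr_t$ for $t\ge\kappa^2T$.

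For these $t$, put $g_t=D^{-1}S_t/(t\vartheta)$. Then $\|g_t\|\asymp r_t$. By (7), its first two coordinates have absolute value at most $r_t^2$. The identity $tD\delta_t=S_t-(H_t+E_t)\delta_t$ gives
$$\|\delta_t/\vartheta-g_t\|\le Cr_t^2. \tag{10}$$

**Step 3: positive drift.** Suppose first that $r_t$ is below a small constant. By (10), $\theta_t$ is a positive multiple of $e_1+y$, where
$$y\perp e_1,\qquad\|y-g_t\|\le Cr_t^2,\qquad|y_2|\le Cr_t^2.$$
Lemma 2(b) and (d) give
$$e_1^\top(\Sigma(\theta_t)-\Sigma_0)g_t\ge cr_t^2-Cr_t^3.$$
Lemma 2(c), applied at $y$ and at $0$, gives $|e_2^\top(\Sigma(\theta_t)-\Sigma_0)g_t|\le Cr_t^3$. Since $t\vartheta r_t^2=\kappa\sqrt{dT}$,
$$v^\top(\Sigma(\theta_t)-\Sigma_0)D^{-1}S_t\ge\kappa\sqrt{dT}\,(c-Cr_t). \tag{11}$$

In the remaining rounds, $t\le C\kappa^2T$, so (6) gives $\|S_t\|\le C\kappa\sqrt{dT}$. Hence (11) holds there too, after enlarging $C$.

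Let $W=v^\top H_{t_1}D^{-1}S_{t_1}$. By summation by parts, $W$ is the martingale in (8) plus the sum of the left side of (11) over $t=s-1$ with $s\in\mathcal C_{t_1}$. We have $|\mathcal C_{t_1}|\ge cT$ and $\sum_{t<t_1}r_t\le C\kappa T$. For small $\kappa$, it follows that
$$W\ge c\kappa T\sqrt{dT}.$$

**Step 4: the bias.** By (6), (7), (9) and (10),
$$t_1\langle Dv,\delta_{t_1}\rangle=\langle v,S_{t_1}\rangle-v^\top(H_{t_1}+E_{t_1})\delta_{t_1}=-W/t_1+O(\kappa^2\sqrt{dT}).$$
Thus $\langle u,\delta_{t_1}\rangle\le-c\kappa\sqrt{d/T}$. Adding $\langle u,\theta^*\rangle=\kappa^2\sqrt{d/T}$ proves the last claim. ∎

### A.4 Proof of Theorem 1

Use the instance of Lemma 3. Offer $\{u,-u\}$ in rounds $t_1\le t<t_2=t_1+\lceil\kappa^4T\rceil$, and offer $a$ alone afterwards.

Whatever arms are pulled, Lemma 2(a) and the first variance bound in Step 1 give $M_{t_2}-M_{t_1}\preceq C\kappa^4TI$ with probability at least $0.99$. By Lemmas 1 and 3, with probability at least $0.9$,
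$$\langle u,\theta_t\rangle\le(-c\kappa+C\kappa^2)\sqrt{d/T}\qquad(t_1\le t\le t_2).$$
Fix $\kappa$ small enough that the right side is negative.

The two arms have equal widths, so (2) pulls $-u$ throughout the window. Each such pull costs $2\kappa^2\sqrt{d/T}$, for a total of at least $2\kappa^6\sqrt{dT}$.

Under the more general rule, each round of the window has probability at least $0.45$ of pulling $-u$. This gives the bound in expectation. ∎

### A.5 Proof of Lemma 4

**The pool.** Choose an integer $r\ge3$, depending only on $c_0$, such that the acute angle $\phi$ with $\sin^2\phi=1/r$ satisfies $\cos3\phi\ge c_0$. Then $\phi<9^\circ$.

Below we specify a finite set $\mathcal V$ of lines with pairwise angles at least $45^\circ$. Each line is assigned one or two key terms within angle $\phi$. All coordinate axes belong to $\mathcal V$ and are assigned themselves. We complete the pool with a finite $\phi$-net inside the set of unit vectors at angle at least $2\phi$ from every line of $\mathcal V$.

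Every direction is within $3\phi$ of a key term's line, so Assumption 1 holds. A request within $\phi/3$ of a line in $\mathcal V$ is within $4\phi/3$ of that line's assigned key terms and farther from all others. It therefore selects an assigned key term.

We place as many blocks as fit in $d/2$ coordinates. Rounds not mentioned below offer only the idle axis. A coordinate whose row of $M$ is zero off the diagonal is requested as an axis and answered by that axis. Hence all untouched coordinates have a common diagonal entry in $\lambda+\mathbb Z$.

**Exponential phase checking.** A block has two axes, the hub $p$ and another axis $g$. Add the lines of $(p\pm g)/\sqrt2$ to $\mathcal V$, with respective key terms
$$\cos(45^\circ-\phi)\,p\pm\sin(45^\circ-\phi)\,g.$$

Let $t_1$ be the power of two in $(T/4,T/2]$. After the preceding check, the common entry $\ell$ satisfies
$$\alpha t_1/2\le\ell\le\alpha t_1/(2c_0^2)+1\le0.62\,\alpha t_1$$
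for large $T$. In the $J$ rounds before $t_1$, offer $x^+=(p+g)/\sqrt2$ and $x^-=-p$, once for each block. The block's matrix is then $\ell I$, which gives (a).

Put $n=(\alpha t_1-\ell)/c_0^2$. If $x^-$ is pulled, the block remains diagonal, and the check at $t_1$ makes it $(\ell+n)I+O(1)$. If $x^+$ is pulled, its eigenvectors become $(p\pm g)/\sqrt2$, and the check makes it
$$\ell I+n\operatorname{diag}(1+\sin2\phi,\,1-\sin2\phi)+O(1).$$
This proves (b) and (c), with $m_0=m_-=\ell+n$ and $m_+=m_-+n\sin2\phi$.

There is no further check in the next $T/5$ rounds. By round $t$, each decoy is pulled at most $3(t-t_1)/d+1$ times. Since $\alpha\ge1/d$, this proves (d).

**Checking every $P\ge1$ rounds: construction.** A block consists of its hub $p$ and $r+1$ coordinate planes. In a plane with axes $g,g'$, call $(g\pm g')/\sqrt2$ the *diagonals*. Add each diagonal $f$ to $\mathcal V$, with the two key terms
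$$\cos\phi\,f\pm\sin\phi\,p.$$

Let $\delta_j=j/(r(2r+2))$ for $0\le j\le2r+1$. Let $L$ be a large integer depending on $c_0$ and $P$. Starting at $t_0=\lceil T/4\rceil$, prepare the blocks one after another.

1. Offer $p$ alone for $L$ rounds.
2. List the diagonals $f_1,\dots,f_{2r}$ of the first $r$ planes, plane by plane. For $j=1,\dots,2r$, offer $\sqrt{1-\delta_j}\,p+\sqrt{\delta_j}\,f_j$ alone once.
3. Take a diagonal $f$ and an axis $g$ of the last plane. With $\delta=\delta_{2r+1}$, offer
$$x^+=\sqrt{1-\delta}\,p+\sqrt\delta\,f,\qquad x^-=-\sqrt{1-\delta}\,p+\sqrt\delta\,g.$$

Call the diagonals of the planes touched so far *spokes*. There is one exception: if $x^-$ is pulled, the only spoke of the last plane is $g$.

**The invariant.** Put $n_0=\lceil(P+2)/c_0^2\rceil$ and $B=n_0+2$. After a check at any large $t$, an untouched coordinate has its entry in $[\alpha t,\alpha t+n_0]$.

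We claim that the following holds from the end of step 1 onward. The span of the hub and spokes is decoupled from all other coordinates. On that span, $M$ has a hub entry $m$, spoke entries $\ell_j$, hub–spoke entries $h_j$, and zeros between distinct spokes. Moreover,
$$|\ell_j-\alpha t|\le B,\qquad|h_j|\le B,\qquad m\ge\alpha t+(1-c_0^2)L/2, \tag{12}$$
and $\ell_j\ge\alpha t-1$ immediately after a check. Every question in this span is a key term assigned to a spoke. We prove the claim by induction on time.

*The spoke entries are separated.* Before a plane is touched, its matrix is a multiple of the identity. A question assigned to a spoke adds $1-1/r$ or $1$ to that spoke's entry. Hence, modulo $1/r$, the numbers $\ell_j-\lambda$ are distinct members of $\{\delta_0,\dots,\delta_{2r+1}\}$. Indeed, at most one spoke has not received its own pull, and it has offset $\delta_0$. So the $\ell_j$ differ by at least $1/(r(2r+2))$.

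*Requests lie near spokes.* The top eigenvalue is at least $m$, so it generates no request. By interlacing, every other eigenvalue $\ell$ is at most $\alpha t+B$. Its unit eigenvector $v$ satisfies
$$v_p=-\frac{\sum_jh_jv_j}{m-\ell},\qquad(\ell_j-\ell)v_j=-h_jv_p. \tag{13}$$
Both right sides are $O(1/L)$, with constants depending only on $c_0$ and $P$. By separation, $v$ is within $O(1/L)$ of a single spoke $j$, up to sign, and $\ell=\ell_j+O(1/L)$. Orthogonality and counting show that each spoke occurs exactly once. For large $L$, every request therefore selects a key term assigned to its spoke. This preserves the zero pattern.

*The spoke entries track the threshold.* At a check, $\alpha t-\ell\le P+2$, so each key term is repeated at most $n_0$ times. Since $\cos\phi\ge c_0$, the check leaves $\ell_j\ge\alpha t-1$. It raises $\ell_j$ only if $\ell_j\le\alpha t+1$. Each spoke also receives at most one pull, which adds less than one. This gives the first bound in (12).

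*The cross terms stay bounded.* Take a diagonal spoke and normalize its eigenvector so that $v_j>0$. If $|h_j|\ge1$, then (13) shows that $v_p$ and $h_j$ have opposite signs. The selected key term is $\cos\phi\,f_j+\operatorname{sign}(v_p)\sin\phi\,p$. It changes $h_j$ in the direction of zero, by at most $n_0$ during the check.

If $|h_j|<1$, the check leaves $|h_j|\le n_0+1$. Questions about the exceptional spoke $g$ do not change its cross term. The single pull of a spoke changes $h_j$ by at most $1/2$. This gives the second bound in (12).

*The hub stays above the threshold.* Let $t'$ be the round after step 3. From the end of step 1 through $t'$,
$$m\ge\alpha t+(1-\alpha)L-P-2r-2.$$
After $t'$, the number $\nu$ of diagonal spokes is $2r+2$ if $x^+$ was pulled, and $2r$ otherwise. Each question assigned to a diagonal adds $1-1/r$ to its entry and $1/r$ to $m$. Nothing else changes $m$. The first bound in (12) therefore gives
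$$\Big|m(t)-m(t')-\frac{\nu}{r-1}\alpha(t-t')\Big|\le8B. \tag{14}$$
Since $\nu>r-1$ and $\alpha<c_0^2$, the third bound in (12) holds for large $L$. This completes the induction.

**Properties (a)–(d).** At step 3, the last plane is decoupled and its matrix is a multiple of the identity. Hence $x^+$ and $x^-$ have equal widths. Preparing all blocks takes $O(1)$ rounds, so (a) holds with $\ell=\alpha t_0$. The invariant and the fixed tie order give (b).

Take $t_1=2t_0$. Equations (12) and (14) give (c) with
$$m_0=2\alpha t_0,\qquad m_-=\Big(1+\frac{2r}{r-1}\Big)\alpha t_0,\qquad m_+=\Big(1+\frac{2r+2}{r-1}\Big)\alpha t_0.$$
They also give (d) within the blocks. Every other coordinate stays decoupled, and its entry grows by at most $\alpha(t-t_1)+3(t-t_1)/d+O(1)$. ∎

### A.6 Proof of Theorem 2

Use the construction of Lemma 4. For a small $\epsilon>0$ depending only on $c_0$, set
$$u=J^{-1/2}\sum_ip_i,\qquad\theta^*=\epsilon\sqrt{d/\tau}\,u.$$
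For $\lceil\epsilon T\rceil$ rounds starting at $t_1$, offer $u$ together with one decoy axis, cycling through the decoys. Afterwards offer only the idle axis. The constants below do not depend on $\epsilon$.

**Bias in one block.** By Lemma 4(a), $s_i=+$ exactly when $\langle x_i^+-x_i^-,\theta_t\rangle>0$ in the decision round, up to a null event. The block's design is deterministic until then, so this variable is Gaussian. Its standard deviation is of order $\tau^{-1/2}$, and its mean has absolute value at most $C\epsilon\tau^{-1/2}$.

Let $Z$ be its standardization. Then $s_i=+$ exactly when $Z>-\omega$, where $|\omega|\le1$ for small $\epsilon$. In particular, $\Pr[s_i=+]\ge0.15$.

The variable $\langle S_t,p_i\rangle$ is jointly Gaussian with $Z$ and has mean $o(1)$. Their covariance is
$$(1+o(1))\sqrt\ell\,\frac{\langle x_i^+-x_i^-,p_i\rangle}{\|x_i^+-x_i^-\|}\ge c\sqrt\tau.$$
Later increments of $S$ have conditional mean zero. Fact 3 thus gives
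$$\mathbb E\big[\langle S_{t_1},p_i\rangle\mathbf 1\{s_i=+\}\big]\ge c\sqrt\tau.$$

Put $U_i=\langle S_{t_1},p_i\rangle/m_{s_i}$. Since $1/m_--1/m_+\ge c/\tau$ and $\mathbb E\langle S_{t_1},p_i\rangle\le0$,
$$\mathbb EU_i\le-c/\sqrt\tau,\qquad\mathbb EU_i^2\le C/\tau.$$

**Summing over blocks.** The pairs $(s_i,U_i)$ are independent by Lemma 4(b). By Lemma 4(c), $\theta_{t_1}-\theta^*$ differs from $\Lambda^{-1}S_{t_1}$ by $o(T^{-1/2})$ in probability. Also, $\mathbb E\|\Lambda^{-1}S_{t_1}\|^2\le Cd/\tau$. Each decoy estimate is a centered Gaussian of variance at most $C/\tau$.

Apply Chebyshev's inequality, Markov's inequality, and a Gaussian union bound. For large $d$ and then large $T$, the following hold together with probability at least $0.95$:

- $\langle u,\theta_{t_1}\rangle\le(\epsilon-c)\sqrt{d/\tau}$;
- every decoy estimate is at least $-C\sqrt{(\log d)/\tau}$;
- $\|\theta_{t_1}-\theta^*\|\le C\sqrt{d/\tau}$;
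- at least $J/10$ blocks have $s_i=+$.

The last property and Lemma 4(c) show that every decoy's squared width exceeds that of $u$ by at least $c/\tau$.

**The window.** Consider a reference run, with the same noise, in which only the decoys are offered during the window. By Lemmas 1 and 4(d), outside a further event of probability $0.01$, the estimate moves by at most $C\sqrt{\epsilon d/\tau}$. Squared widths move by at most $C\epsilon/\tau$.

Choose $\epsilon$ small and $d$ large. Throughout the window of the reference run, every decoy then has both a larger estimate and a larger width than $u$. Rule (2) prefers the decoy for every $\beta_t\ge0$. By induction over rounds, the actual run coincides with the reference run. Its regret is at least
$$\epsilon T\cdot\epsilon\sqrt{d/\tau}=\epsilon^2\sqrt{dT/\alpha}.\qquad∎$$

### A.7 Proof of Theorem 3

Fix $t$, condition on the question sequence, and put $g=\lambda_{\min}(G_t)$. By (3), the case $g<\mu t/2$ contributes at most $2B/t$ to the expected regret of this round. Assume $g\ge\mu t/2$.

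Let $\tilde\delta$ be the error of the ridge estimate from the questions alone. It is Gaussian, with covariance at most $I/g$ and mean of norm at most $\lambda/g$. Because arm sets are fixed in advance, every $s$ satisfies
$$\mathbb E\max_{x\in\mathcal A_s}\langle x,\tilde\delta\rangle^2\le w_t^2:=CL_K/g+2\lambda^2/g^2. \tag{15}$$
A greedy choice loses at most twice the largest estimation error among the offered arms. Summing $2w_t$ over $t$ proves (b).

For (a), put $A=\sum_{s<t}x_sx_s^\top$ and $\zeta=\sum_{s<t}\eta_sx_s$. Then $M_t=G_t+A$, and
$$\theta_t-\theta^*=\tilde\delta-M_t^{-1}A\tilde\delta+M_t^{-1}\zeta.$$
Since $A\preceq M_t$,
$$\|M_t^{-1}A\tilde\delta\|^2\le\frac{\tilde\delta^\top A\tilde\delta}{g}\le\frac1g\sum_{s<t}\max_{x\in\mathcal A_s}\langle x,\tilde\delta\rangle^2.$$
By (15), the expectation of the right side is at most $tw_t^2/g$, however the pulls depend on the noise. Also, $\mathbb E\|\zeta\|^2\le t$.

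The expected regret of round $t$ is therefore at most
$$2w_t\big(1+\sqrt{t/g}\big)+2\sqrt t/g.$$
Summing over $t$ proves (a). ∎

### A.8 Proof of Theorem 4

Let $m=\min\{d,\lfloor\log_2K\rfloor\}$. Form $J=\lfloor d/m\rfloor$ groups of $m$ coordinates, and put $n=mJ\ge d/2$. For each group, offer the cube $\{\pm m^{-1/2}\}^m$ on that group for $\lfloor T/J\rfloor$ rounds. Offer a single arm in any remaining rounds.

On these coordinates, draw $\theta^*$ uniformly from $\{\pm\Delta\}^n$, where $\Delta^2=n/(16(1+q)T)$. Set its other coordinates to zero. Then $\|\theta^*\|\le1$.

By the chain rule, flipping coordinate $j$ changes the law of the interaction by a KL divergence of $2\Delta^2\mathbb E\sum x_j^2$, where the sum covers all observations. These divergences sum over $j$ to at most $2\Delta^2(1+q)T=n/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

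Averaged over $\theta^*$ and $j$, the pulled arm therefore has the wrong sign in coordinate $j$ in at least a $3/8$ fraction of that group's rounds. Each wrong sign costs $2\Delta/\sqrt m$. The average regret is at least
$$\frac38\,n\Big\lfloor\frac TJ\Big\rfloor\frac{2\Delta}{\sqrt m}\ge\frac38T\sqrt m\,\Delta\ge c\sqrt{\frac{dTL_K}{1+q}}.\qquad∎$$

### A.9 Technical Inequalities

**Fact 1 (Doob–Kolmogorov).** A square-integrable martingale $(X_t)_{t\le n}$ in a Euclidean space satisfies $\Pr[\max_t\|X_t\|\ge x]\le\mathbb E\|X_n\|^2/x^2$.

**Fact 2 (see [18, Section 5]).** Linear combinations of independent log-concave random variables are log-concave. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$.

**Fact 3.** If $(X,Z)$ is jointly Gaussian and $Z$ is standard, then
$$\mathbb E[(X-\mathbb EX)\mathbf 1\{Z>-\omega\}]=\operatorname{Cov}(X,Z)\,\frac{e^{-\omega^2/2}}{\sqrt{2\pi}}.$$
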